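\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Error Feedback with Finite Memory: The Optimal Trade-off Between State, Bandwidth and Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-way error feedback lets workers and a server compress their messages heavily, but it asks them to store real-valued residuals. We determine how many bits they must store. Suppose that each of $N$ workers keeps $k_1$ bits of state per parameter and the server keeps $k_2$, and that the uplinks and the broadcast carry $1/\omega_1$ and $1/\omega_2$ bits per parameter per iteration. For smooth nonconvex stochastic optimization in high dimension, the optimal number of iterations over all protocols is that of uncompressed minibatch SGD multiplied by
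\[
\Theta\Big(1+\frac{\ln(1+k_1\omega_1)}{k_1}+\frac{\ln(1+(k_1+k_2)\omega_2)}{k_1+k_2}\Big).
\]
This holds for compression ratios up to the critical batch size per worker. Worker memory can therefore replace server memory, the converse fails, and the memories of different workers do not add up. At the optimal iteration count, $\Theta(\log(1/\varepsilon))$ bits of state per parameter permit $O(d/\varepsilon)$ bits of communication, whereas $o(\log(1/\varepsilon))$ bits force $d\varepsilon^{-2+o(1)}$. For Gaussian least squares we obtain the exact constant: each stored bit pays for a factor of four in compression. Both results extend to aggregation trees of any fixed depth.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} $N$ workers that draw stochastic gradients of one smooth, possibly nonconvex objective and cooperate through a server to solve
\begin{equation}\label{problem}
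\min_{x\in\R^d}\ F(x)=\E_\xi[f(x,\xi)].
\end{equation}
The usual way to save communication is to compress each message and keep the unsent part for later. This technique is called error feedback \cite{seide,stich,karimireddy}. Efficient-Adam, due to Chen, Shen, Liu and Luo \cite{efficient}, applies it to Adam updates at the workers and again at the server.

A distinctive point of \cite{efficient} is that it counts actual bits. Its authors observe that a map with finitely many values cannot satisfy the customary contraction inequality, and they analyze a quantizer that uses $O(\log\log(1/\varepsilon))$ bits per coordinate. The same objection applies to the residuals, which their analysis stores exactly. Their experiments also suggest that residuals matter more as the messages become coarser. This raises three questions. Is stored state necessary for compression, or is it a feature of particular algorithms? How many bits of it does a given bandwidth require? Is it needed on both sides?

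We answer these questions for all protocols with finite state. Our contributions are the following.
\begin{itemize}
\item We determine the iteration complexity of \eqref{problem} up to constant factors, as a function of the memory and the bandwidth on both sides (Theorem \ref{main}). The lower bound allows arbitrary encoders, shared randomness, adaptive preconditioning and local steps.
\item We identify the memory that supports a link. It is the memory along \emph{one} path from a worker to that link. Thus the broadcast is supported by $k_1+k_2$ bits per parameter, although the system holds $Nk_1+k_2$.
\item We show that, at the optimal iteration count, low-precision state raises the communication cost from $O(d/\varepsilon)$ to $d\varepsilon^{-2+o(1)}$ bits (Corollary \ref{bits}).
\item For Gaussian least squares we find the asymptotically exact loss (Theorem \ref{exact}). To first order in the exponents, compression is free precisely when $\omega_1\le4^{k_1}$ and $\omega_2\le4^{k_1+k_2}$.
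\end{itemize}

\section{Related Work}

\begin{table}[htb]
\centering
\caption{Results on compression and stored state.}\label{comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
Work & problem & private state & limited links & lower bound\\ \hline
Chen et al. \cite{efficient} & nonconvex & real-valued & both & none\\
Li et al. \cite{conef} & nonconvex & compressed & uplink & none\\
Acharya et al. \cite{acharya}, Kim \cite{kim} & convex & none & uplink & all encoders\\
Tyurin \cite{tyurin} & nonconvex & unlimited & both & random sparsifiers\\
Braverman et al. \cite{bgw,multipass} & counting & finite & none & all streaming algorithms\\
This paper & nonconvex & any budgets & both & all protocols, matched\\ \hline
\end{tabular}
\end{table}

Error feedback in both directions was analyzed for SGD in \cite{tang,zheng} and for Adam in \cite{efficient}. Its memory cost is the subject of ConEF \cite{conef}, which compresses the residual itself. The upper bounds in \cite{conef} led its authors to suggest a trade-off between memory and convergence. Optimizer states are also quantized in practice \cite{dettmers}. These works do not show that any loss is unavoidable.

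The closest lower bounds treat the two extremes of memory. If each gradient is encoded separately, compression by a factor $\omega$ costs a factor $\omega$ in iterations \cite{acharya,kim}. One route to this fact is the bound of Barnes and \"Ozg\"ur \cite{barnes} on the Fisher information of a message. With unlimited memory, Tyurin \cite{tyurin} proves two-way lower bounds for zero-respecting methods that use random sparsifiers. In that setting a fixed compression ratio does not affect the leading term as $\varepsilon\to0$. Theorem \ref{main} gives the whole transition between these two behaviors.

The logarithm in our bound has a precedent in streaming. Braverman, Garg and Woodruff \cite{bgw} proved that computing the majority of $n$ random bits needs $\Omega(\log n)$ bits of memory, together with a direct sum theorem; see also \cite{bgz,multipass}. We use their idea of charging the current state for what it knows about each earlier part of the stream. Working memory for streaming mean estimation is studied in \cite{wu}. We claim no novelty for what our lemmas say about a single stream. In a network, a single-stream bound charges the broadcast for all $Nk_1+k_2$ bits, and so gives nothing once $Nk_1$ exceeds $\log\omega_2$. Our main technical step, Lemma \ref{path}, removes this factor $N$ even though the broadcast couples the workers.

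Our hard objective is a chain in the tradition of \cite{carmon,arjevani}. It is built so that each link requires $\Omega(d)$ bits of information and no logarithmic factor is lost. The matching algorithm combines known devices: random coordinate blocks, unbiased quantization with a shared scale \cite{qsgd}, and accumulation in chunks \cite{chunk}. Table \ref{comparison} summarizes the comparison.

\section{Preliminaries}

\begin{assumption}\label{ass}
The gradient $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. A query at $x$ returns a fresh random vector $g$ with $\E g=\nabla F(x)$ and $\E\|g-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

It costs nothing to allow intermediate aggregators. We arrange the machines in a tree with $D\ge2$ levels. The leaves are the $N$ workers and form level $1$. The root is the server and forms level $D$. A node of level $l<D$ has its parent in level $l+1$. The parameter-server model is the case $D=2$.

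\begin{definition}\label{protocol}
A \emph{protocol} with memories $k_1,\dots,k_D\ge0$ and compression ratios $\omega_1,\dots,\omega_D>0$ runs for $T$ iterations. The \emph{public data} are the iteration number, a shared random seed and all earlier broadcasts. Each node of level $l$ also has a private state with at most $2^{k_ld}$ values. In each iteration the levels act in increasing order.
\begin{enumerate}
\item Each worker chooses a point from the public data and its state, and queries one stochastic gradient there. This gradient is its input. The input of any other node consists of its children's current messages.
\item Each node computes a new state and a message from the public data, its state and its input. It sends the message to its parent. The server's message is broadcast.
\end{enumerate}
All maps may be arbitrary measurable functions. Each message belongs to a prefix-free code determined by the public data, and the code containing only the empty word is allowed. In every run, a node of level $l$ sends at most $Td/\omega_l$ bits in total. At the end, the server computes an output $\hat x$ from the public data and its state.
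\end{definition}

\begin{remark}
Weights that can be reconstructed from the broadcasts are free, as is all computation within an iteration. Every other quantity carried between iterations counts as state. In a finite-precision implementation of Efficient-Adam, $k_1$ covers the two moment vectors and the worker's residual, and $k_2$ covers the server's residual. In local SGD, $k_1$ covers the local displacement.
\end{remark}

\begin{definition}\label{Tstar}
Let $T^*$ be the least $T$ for which some protocol achieves $\PP(\|\nabla F(\hat x)\|^2\le\varepsilon)\ge2/3$ on every problem satisfying Assumption \ref{ass}.
\end{definition}

By Markov's inequality, lower bounds on $T^*$ also apply to the criterion $\E\|\nabla F(\hat x)\|^2\le\varepsilon/3$. We write
\[
K=\frac{L\Delta}{\varepsilon},\qquad S=\frac{\sigma^2}{\varepsilon},\qquad \bar k_l=k_1+\dots+k_l,\qquad \omega_{\max}=\max_l\omega_l,\qquad \Phi(k,\omega)=\frac{\ln(1+k\omega)}{k},
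\]
with $\Phi(0,\omega)=\omega$. The function $\Phi$ decreases in $k$. For $S\ge N$, uncompressed minibatch SGD takes $O(KS/N)$ iterations. It keeps this rate with up to $S/N$ gradients per worker per step, so we call $S/N$ the critical batch size. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $D$ and may change from line to line.

Our algorithm uses one number format for both messages and states.

\begin{example}\label{quantizer}
Fix a dimension $r$, a scale $\nu>0$ and a precision $p\ge1$. For $a\in\R^r$, let $j\ge0$ be the least integer with $\|a\|\le2^j\nu$. Obtain $\Q_p(a)$ by rounding each coordinate, randomly and without bias, to an adjacent multiple of $2^j\nu/(p\sqrt r)$. Then
\begin{equation}\label{quant}
\E\Q_p(a)=a,\qquad \E\|\Q_p(a)-a\|^2\le(\|a\|^2+\nu^2)/p^2 .
\end{equation}
The vector of integer multiples has norm at most $(p+1)\sqrt r$. By a volume bound it has at most $(11p)^r$ possible values. We call the case $j\ge2^r$ an \emph{overflow}, and the implemented quantizer returns $0$ in that case. It then has at most $(22p)^r$ values, and a fixed-length code for it needs at most $r\log_2(44p)$ bits.
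\end{example}

\section{Error Feedback with Finite Memory}

Algorithm \ref{alg} has periods $n_1,\dots,n_D$. Put $P_0=1$, $P_l=n_1\cdots n_l$ and $n=P_D$. A round lasts $n$ iterations, and a node of level $l$ transmits once every $P_l$ iterations. Between transmissions it keeps the unsent sum in a buffer of about $\log_4n_l$ bits per coordinate. When memory is short, the round works on only $r<d$ coordinates. The first round starts at $x=0$.

\begin{algorithm}[htb]
\caption{One round at a node of level $l$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Public:} the point $x$, a step size $\alpha$, a precision $p$, and a uniformly random set $I$ of $r$ coordinates.
\STATE $e=0$;
\FOR{$j=1,\dots,n/P_{l-1}$, in iteration $jP_{l-1}$ of the round}
\STATE If $l=1$, let $w$ be the coordinates in $I$ of a stochastic gradient at $x$. Otherwise let $w$ be the sum of the children's messages;
\IF{$n_l$ divides $j$}
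\STATE Send $\Q_p(e+w)$ and set $e=0$;
\ELSE
\STATE $e=\Q_{p\sqrt{n_l}}(e+w)$;
\ENDIF
\ENDFOR
\STATE Let $\hat g\in\R^d$ be the broadcast divided by $Nn$, with zeros outside $I$. Set $x=x-\alpha\hat g$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

No protocol improves on this algorithm by more than a constant factor.

\begin{theorem}\label{main}
There is a constant $C$, depending only on $D$, with the following property. If $K\ge C$, $S\ge N$, $\omega_{\max}\le S/N$ and $d\ge C(K+\omega_{\max})\ln(KS)$, then
\[
\frac1C\,\frac{L\Delta\sigma^2}{N\varepsilon^2}\,s\ \le\ T^*\ \le\ C\,\frac{L\Delta\sigma^2}{N\varepsilon^2}\,s,
\qquad\text{where}\quad s=\max\Big\{1,\ \max_{1\le l\le D}\Phi(\bar k_l,\omega_l)\Big\}.
\]
The lower bound holds even for oracles that satisfy $\|g\|\le\sigma+\sqrt{L\Delta}$ almost surely.
\end{theorem}

The last sentence shows that the hard problems also satisfy the bounded-gradient assumption of \cite{efficient}.

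\begin{remark}
Take $D=2$. If the workers keep no state, the slowdown is at least of order $\omega_1$, whatever the server stores. If the server keeps no state but $k_1\ge\ln(1+\omega_{\max})$, the slowdown is constant. So the two buffers of two-way error feedback are not interchangeable. Moreover, $s$ does not depend on $N$: adding workers does not make up for low precision in each of them.
\end{remark}

\begin{corollary}\label{bits}
Let $D=2$ and fix $N,L,\Delta,\sigma$. Let $\varepsilon\to0$ with $d\ge\varepsilon^{-1}\ln^2(1/\varepsilon)$. Consider protocols that meet the criterion of Definition \ref{Tstar} in $O(\varepsilon^{-2})$ iterations. Let $B_1$ and $B_2$ be the worst-case total numbers of bits sent by a worker and by the server.
\begin{enumerate}
\item For $l=1,2$, if $\bar k_l=o(\log(1/\varepsilon))$, then $B_l\ge d\,\varepsilon^{-2}\,2^{-O(\bar k_l+1)}=d\,\varepsilon^{-2+o(1)}$.
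\item With $k_1=\ln(1/\varepsilon)$ and $k_2=0$, some such protocol has $B_1,B_2=O(d/\varepsilon)$.
\end{enumerate}
\end{corollary}

For example, suppose that the states use $O(\log\log(1/\varepsilon))$ bits per parameter, like the messages of Efficient-Adam. Then a method with the optimal iteration count must send $d/\mathrm{polylog}(1/\varepsilon)$ bits per iteration in each direction.

The lower bound has three steps. A sum of $\omega$ noisy gradients survives in memory only if the state carries information about each of $\log\omega$ time scales (Lemma \ref{scales}). The useful information over all these scales is limited by the memory on one path of the tree (Lemma \ref{path}). Finally, a stationary point of the hard objective cannot be found without locating $\Omega(K)$ hidden vectors of dimension $\Omega(d)$ (Lemma \ref{hard}).

\subsection{Stochastic Convex Case}

On a quadratic objective the same argument gives the exact constant. Let $F(x)=\frac12\|x-\theta\|^2$ with unknown $\theta\in[-1,1]^d$, and let $g=x-\theta+Z$ with $Z\sim\mathcal N(0,I_d)$. Let $\mathfrak R$ be the infimum over protocols of $\sup_\theta\E\|\nabla F(\hat x)\|^2$. The unconstrained sample mean has risk $d/(NT)$.

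\begin{theorem}\label{exact}
Fix $D$, and put
\[
s_0=\max\Big\{1,\ \max_{1\le l\le D}\frac{\log_4\omega_l}{k_1+\dots+k_l}\Big\}.
\]
Consider any sequence of trees and parameters along which $\min_l\omega_l\to\infty$, $s_0$ stays bounded, $T\ge N\omega_{\max}^3$ and $d\ge\ln(NT)$. Then
\[
\mathfrak R=(1+o(1))\,s_0\,\frac{d}{NT}.
\]
\end{theorem}

Thus the bits along a path add exactly. In Algorithm \ref{alg} the workers hold the low-order digits of the running sum, and the server holds the high-order digits.

\section{Conclusion}

We determined how much stored state is needed to compress the links of a distributed stochastic optimizer. Keeping the optimal iteration count requires $\Omega(\log\omega)$ bits per parameter on a path leading to a link of ratio $\omega$, for large $\omega$, and nested accumulators attain the best possible rate for every memory budget. The results are worst-case statements about identically distributed workers. The nonconvex bound needs high dimension and ratios up to the critical batch size, and its constants depend on the depth of the tree. The matching algorithm uses the problem parameters. We do not know whether an untuned Adam-type method attains the same trade-off.

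\appendices
\section{Proofs of the Main Results}

Lemmas \ref{drift}--\ref{scales} bound the information that a protocol retains. Lemma \ref{hard} constructs the hard objective, and Lemma \ref{upper} analyzes one round of the algorithm. Entropy and mutual information are measured in nats.

\begin{notation}\label{notation}
Fix a protocol with a fixed seed, an objective and a level $l$. Suppose that the noise of worker $i$ in iteration $t$ is a fixed multiple of $Z_t^i\sim\mathcal N(0,I_d)$. Write $Z_t^i=\beta_t^i-\beta_{t-1}^i$ for independent Brownian motions $\beta^i$, and let $\F_t$ be their joint filtration.

Let $X_t$ consist of all messages sent by level $l$ up to iteration $t$, together with the current states of all nodes of levels at most $l$. It takes finitely many values. It determines the broadcasts so far, the states of the higher levels and the next queries. Hence $X_t$ is a function of $X_{t-1}$ and $(Z_t^i)_i$.

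Let $A_t^i$ be matrices with $d$ columns and operator norm at most $1$, each a function of the corresponding query. For integers $a\le b$, define
\[
\Sigma(a,b)=\sum_{t=a+1}^b\sum_{i=1}^NA_t^iZ_t^i,\qquad h(a,b)=\E[\Sigma(a,b)\mid X_a,X_b],\qquad\Gamma(a,b)=\E\|h(a,b)\|^2 .
\]
In our applications $\Sigma$ is a score and $\Gamma$ is the trace of a Fisher information matrix, up to scaling. Clearly
\begin{equation}\label{trivial}
\Gamma(a,b)\le Nd(b-a).
\end{equation}
Let $N_q$ be the number of workers in the subtree of a node $q$. Let $B(a,b)$ be the expected number of bits sent by a node $o$ of level $l$ during $(a,b]$, averaged over $o$ with weights $N_o/N$. Then $B$ is additive over intervals and $B(0,T)\le Td/\omega_l$. For a process $b$ on a time interval, put $\tn{b}^2=\E\int\|b_t\|^2dt$.
\end{notation}

We use the following form of Girsanov's theorem \cite{follmer,leonard}. Suppose that $\beta-\int b\,dt$ is a Brownian motion under a law $P$ on path space, with $b$ adapted, and let $P(E)>0$. Then there is an essentially unique adapted $b'$ such that $\beta-\int(b+b')dt$ is a Brownian motion under $P(\cdot\mid E)$, and
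\begin{equation}\label{girsanov}
\E\Big[\int\|b'_t\|^2dt\ \Big|\ E\Big]\le2\ln\frac1{P(E)} .
\end{equation}
Let $\beta$ be a Brownian motion and $W$ a finite-valued function of its path. Applying this theorem to each value of $W$ defines the \emph{drift given $W$}, written $b^W$. The process $\beta-\int b^Wdt$ is a Brownian motion in the filtration enlarged by $W$.

\begin{lemma}\label{drift}
Let $V$, $W$, $Y$, and $W(y)$ for each value $y$ of $Y$, be finite-valued functions of $\beta$.
\begin{enumerate}
\item[(a)] $\tn{b^{(W,V)}-b^W}^2\le2H(V)$. This difference is orthogonal to every square-integrable process adapted to the filtration enlarged by $W$.
\item[(b)] Put $b(y)=b^{W(y)}$. Then $\tn{b^{(Y,W(Y))}-b(Y)}^2\le2H(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{girsanov} under $\PP(\cdot\mid W=w)$ to the events $\{V=v\}$, and average. The result is $2H(V\mid W)\le2H(V)$. If $\phi$ is adapted as stated, then $\int\langle\phi,b^{(W,V)}-b^W\rangle dt$ is the difference of the stochastic integrals of $\phi$ against the two Brownian motions. Both integrals have mean zero.

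(b) Put $P(y,w)=\PP(Y=y,W(y)=w)$. Apply \eqref{girsanov} under $\PP(\cdot\mid W(y)=w)$ to the event $\{Y=y\}$, and average. This gives the upper bound
\[
2\sum_{y,w}P(y,w)\ln\frac{\PP(W(y)=w)}{P(y,w)}=2H(Y)-2\sum_{y,w}P(y,w)\ln\frac{P(y,w)}{\PP(Y=y)\,\PP(W(y)=w)} .
\]
The last sum is a relative entropy, so it is nonnegative.
\end{proof}

\begin{lemma}[Only the memory on a path counts]\label{path}
For integers $0\le a\le t_0<\dots<t_m\le b\le T$ and $0<\eta\le1$,
\begin{equation}\label{bessel}
\sum_{j=1}^m\frac{\E\big\|\E[\Sigma(t_{j-1},t_j)\mid\F_{t_{j-1}},X_b]\big\|^2}{t_j-t_{j-1}}
\le2N\ln2\,\Big[(1+\eta)\bar k_ld+\frac{72D^2}{\eta}B(a,b)\Big].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one subtree.} Write $\Sigma=\sum_o\Sigma^o$, where $o$ ranges over level $l$ and $\Sigma^o$ collects the workers in the subtree of $o$. A value $x$ of $X_b$ fixes all broadcasts. The event $\{X_b=x\}$ says that each subtree, when fed these broadcasts, produces the messages and states listed in $x$. It is therefore a product event across the subtrees, and on it $\Sigma^o$ depends only on the noise of its own subtree.

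It follows that the vectors $\Sigma^o(t_{j-1},t_j)$ are independent given $(\F_{t_{j-1}},X_b)$. Unconditionally they are orthogonal in $L^2$, so their conditional means are orthogonal too. Thus the left side of \eqref{bessel} is the sum over $o$ of the same expression for $\Sigma^o$.

Fix $o$. Conditioning also on the noise outside its subtree can only increase its term. Fix that noise and $\F_a$. From now on $\beta$ is the Brownian motion of this subtree on $[a,b]$. Let $Y$ be the sequence of messages of $o$ during $(a,b]$, and put $H=H(Y)$. The sequence $Y$ determines the broadcasts, and the code for each message is determined by the earlier ones. By Kraft's inequality, $H$ is at most $\ln2$ times the expected length of $Y$.

For each value $y$ of $Y$, run the subtree with the broadcasts determined by $y$, regardless of what $o$ actually sends. For a node $q$ in the subtree, let $W^q(y)$ be the final states of $q$ and its descendants in this run. Let $A^q(y)$ be the block row formed by the matrices $A^i_{\lceil t\rceil}$ of the workers in the subtree of $q$, with zero blocks for the other workers. Both depend only on the noise in the subtree of $q$, and $\|A^q(y)\|\le\sqrt{N_q}$. Taking $y=Y$ recovers the true run.

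Now $X_b$ is a function of $(Y,W^o(Y))$. Let $b^*$ be the drift given this pair. Given the pair and the past, the conditional mean of $\Sigma^o(t_{j-1},t_j)$ equals that of $\int_{t_{j-1}}^{t_j}A^o(Y)b^*dt$. By the Jensen and Cauchy--Schwarz inequalities, the term of $o$ is at most $\tn{A^o(Y)b^*}^2$. Put $M_j=\bar k_jd\ln2$ and $M_0=0$. We will show that
\begin{equation}\label{goal}
\tn{A^o(Y)b^*}\le\sqrt{2N_o}\,\big(\sqrt{M_l}+6l\sqrt H\big).
\end{equation}
The square of the right side is at most $2N_o[(1+\eta)M_l+72D^2H/\eta]$. Averaging over the fixed data and summing over $o$ then gives \eqref{bessel}.

\emph{Step 2: siblings are almost orthogonal.} Put $U^q(y)=A^q(y)\,b^{W^q(y)}$, viewed as a random element of $L^2([a,b])$. For a deterministic element $\phi$ of this space, $\langle\phi,U^q(y)\rangle$ is the difference of the stochastic integrals of $A^q(y)^\top\phi$ against $\beta$ and against $\beta-\int b^{W^q(y)}dt$. Each integral has quadratic variation at most $N_q\|\phi\|^2$. By the Cauchy--Schwarz inequality,
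\begin{equation}\label{subg}
\E\exp\langle\phi,U^q(y)\rangle\le\exp(2N_q\|\phi\|^2).
\end{equation}

Let a node $q$ have children numbered $1,2,\dots$, and put $R_j(y)=\sum_{i\le j}U^i(y)$. For fixed $y$ the $U^i(y)$ are independent. By \eqref{subg}, for any $j$ and $\lambda>0$ the variable
\[
\Xi(y)=\sum_{i\le j}\big(\lambda\langle R_{i-1}(y),U^i(y)\rangle-2\lambda^2N_i\|R_{i-1}(y)\|^2\big)
\]
satisfies $\E e^{\Xi(y)}\le1$. As in \cite{russo}, choosing $y$ from the data costs at most its entropy. Indeed, if $P_Y$ is the law of $Y$, then
\[
e^{\E\Xi(Y)-H}\le\E\big[P_Y(Y)e^{\Xi(Y)}\big]\le\sum_yP_Y(y)\,\E e^{\Xi(y)}\le1 .
\]
Let $\rho=\max_j\tn{R_j(Y)}$, which is finite. We obtain
\[
\E\sum_{i\le j}\langle R_{i-1}(Y),U^i(Y)\rangle\le\inf_{\lambda>0}\big(H/\lambda+2\lambda N_q\rho^2\big)=2\rho\sqrt{2N_qH}.
\]
Expanding $\|R_j\|^2$ gives $\rho^2\le\sum_i\tn{U^i(Y)}^2+4\rho\sqrt{2N_qH}$. Hence
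\begin{equation}\label{siblings}
\tn{\textstyle\sum_iU^i(Y)}\le\Big(\sum_i\tn{U^i(Y)}^2\Big)^{1/2}+4\sqrt{2N_qH}.
\end{equation}

\emph{Step 3: induction on the level.} We claim that every node $q$ of level $j$ in the subtree satisfies
\[
\tn{U^q(Y)}\le\sqrt{2N_q}\big(\sqrt{M_j}+6j\sqrt H\big).
\]
Let $W'(y)$ be $W^q(y)$ without the state of $q$ itself. By independence, $b^{W'(y)}$ is the sum of the children's drifts, each supported on its own workers. So $A^q(y)b^{W'(y)}=\sum_iU^i(y)$, where the sum is empty if $j=1$.

Let $b_1$ be the drift given $(Y,W'(Y))$, and let $b_2$ be the drift given $(Y,W^q(Y))$. The induction hypothesis, \eqref{siblings} and Lemma \ref{drift}(b) give
\[
\tn{A^q(Y)b_1}\le\sqrt{2N_q}\big(\sqrt{M_{j-1}}+(6j-1)\sqrt H\big).
\]
By Lemma \ref{drift}(a), $b_2-b_1$ is orthogonal to $A^q(Y)^\top A^q(Y)b_1$, and $\tn{b_2-b_1}^2\le2(M_j-M_{j-1})$. Therefore
\[
\tn{A^q(Y)b_2}^2\le\tn{A^q(Y)b_1}^2+2N_q(M_j-M_{j-1})\le2N_q\big(\sqrt{M_j}+(6j-1)\sqrt H\big)^2 .
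\]
One more use of Lemma \ref{drift}(b) proves the claim. For $q=o$ we have $b_2=b^*$, so the last display gives \eqref{goal}.
\end{proof}

\begin{lemma}[Every time scale costs memory]\label{scales}
There is a universal function $\Lambda$ with $\Lambda(n)\ge c\ln(1+n)$ and $\liminf_{n\to\infty}\Lambda(n)/\ln n\ge1$ such that, for all integers $0\le a<b\le T$ and $n\ge1$ and all $0<\eta\le1$,
\[
\Gamma(a,b)\le\frac{\mathcal B}{\Lambda(n)},\qquad\text{where}\quad\mathcal B=2N\ln2\,\Big[(1+\eta)(b-a+n)\bar k_ld+\frac{72D^2}{\eta}\,nB(a,b)\Big].
\]
\end{lemma}

\begin{proof}
Allow all integer times, replacing each time in $X$, $\F$, $\Sigma$, $h$ and $\Gamma$ by the nearest point of $[a,b]$. Fewer than $b-a+n$ windows $(t-n,t]$ meet $(a,b]$, and each iteration lies in $n$ windows. So the right sides of \eqref{bessel} for these windows add up to at most $\mathcal B$. Using unclipped lengths in the denominators of \eqref{bessel} only decreases its left side.

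The pair $(\Sigma(t,t'),X_{t'})$ is a function of $X_t$ and the noise in $(t,t']$. Hence
\begin{equation}\label{markov}
h(t,t')=\E[\Sigma(t,t')\mid\F_t,\ X_{t'},\ \text{the noise increments after }t'].
\end{equation}
The vectors $h$ of disjoint intervals are orthogonal. By \eqref{markov}, $h(t,t'')$ is the conditional expectation of $h(t,t')+h(t',t'')$ given $(\F_t,X_{t''})$. So $\Gamma$ is subadditive over adjacent intervals.

Put $\gamma_*=\Gamma(a,b)$, which we may assume positive, and $\gamma(m)=\frac1m\sum_{t\in\mathbb Z}\Gamma(t-m,t)$. Fix an integer $\lambda\ge2$. Subadditivity gives
\[
\gamma_*\le\gamma(\lambda m)\le\gamma(m),\qquad \lambda\gamma(\lambda m)\le j\gamma(jm)+(\lambda-j)\gamma(m)\quad(1\le j\le\lambda).
\]
Applying \eqref{bessel} to the last iteration of each window gives $\gamma(1)\le\mathcal B$. Thus $x=\mathcal B/\gamma_*\ge1$.

Consider the scales $m=\lambda^i$ with $0\le i<\lfloor\log_\lambda n\rfloor$. Call $m$ \emph{good} if $\gamma(\lambda m)\ge(1-\lambda^{-3})\gamma(m)$. Along these scales $\gamma$ decreases and stays in $[\gamma_*,\mathcal B]$, so at most $\lambda^3\ln x$ scales are not good.

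Fix a good $m$. Work in the Hilbert space of sequences of random vectors indexed by $t$, with squared norm $\sum_t\E\|\cdot\|^2$. For $1\le j\le\lambda$, put
\[
e_j=m^{-1/2}\big(h(t-jm,\,t-(j-1)m)\big)_t,\qquad E_j=e_1+\dots+e_j .
\]
Let $\Pi_j$ be the orthogonal projection that conditions the $t$-th entry on $(\F_{t-jm},X_t)$. The $e_j$ are orthogonal and $\|e_j\|^2=\gamma(m)$. By \eqref{markov}, $\|\Pi_jE_j\|^2=j\gamma(jm)$. Therefore
\[
\|E_j-\Pi_jE_j\|^2=j\gamma(m)-j\gamma(jm)\le\lambda\big(\gamma(m)-\gamma(\lambda m)\big)\le\gamma(m)/\lambda^2 .
\]
It follows that
\[
\|\Pi_je_j\|\sqrt{j\gamma(m)}\ge\langle e_j,\Pi_jE_j\rangle\ge(1-1/\lambda)\gamma(m),
\]
and so $\|\Pi_je_j\|^2\ge(1-1/\lambda)^2\gamma_*/j$.

For fixed $t$, the intervals $(t-jm,t-(j-1)m]$, over all scales and all $2\le j\le\lambda$, are disjoint and lie in $(t-n,t]$. By \eqref{markov}, $\|\Pi_je_j\|^2$ is the sum over $t$ of the corresponding terms of \eqref{bessel}. These quantities therefore add up to at most $\mathcal B$, which gives
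\[
x\ge\Big(1-\frac1\lambda\Big)^2\Big(\sum_{j=2}^\lambda\frac1j\Big)\big(\lfloor\log_\lambda n\rfloor-\lambda^3\ln x\big).
\]
Let $\Lambda(n)$ be the infimum of the numbers $x\ge1$ that satisfy this for every $\lambda\ge2$. If $x\le\ln n$, then $\ln x=o(\ln n)$. Letting first $n\to\infty$ and then $\lambda\to\infty$ shows that $\liminf\Lambda(n)/\ln n\ge1$. Since $\Lambda\ge1$, also $\Lambda(n)\ge c\ln(1+n)$.
\end{proof}

The next objective has $J$ stages. In stage $j$, the block $z_0$ must come close to a hidden vector $u_j$ before the gradient reveals where the block $z_j$ should go.

\begin{lemma}\label{hard}
There are universal constants $0<c_0\le1\le C_0$ with the following property. Write $x=(z_0,z_1,\dots,z_J)\in\R^{d_0}\times(\R^{d_1})^J$. There are functions $f_{u,v}(x)$, indexed by $u\in(\R^{d_0})^J$ and $v\in(\R^{d_1})^J$ and smooth in $(x,u)$, such that:
\begin{enumerate}
\item[(a)] The Hessian in $(x,u)$ has norm at most $C_0$. Also $\|\nabla_xf\|\le C_0\sqrt J$ and $f(0)-\inf f\le C_0J$.
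\item[(b)] Any change of $u$ changes $\nabla_xf(x)$ by at most $C_0$.
\item[(c)] If all $\|u_j\|,\|v_j\|\le20$ and $\|\nabla_xf(x)\|<c_0$, then $\|z_j-v_j\|<1$ for every $j\ge1$.
\item[(d)] For each $j$ there is a smooth function, not depending on $v_j$, that agrees with $f$ wherever $\|z_0-u_j\|>2$ and $\|z_j-v_j\|>3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose smooth nondecreasing functions on $[0,\infty)$, all vanishing on $[0,1/2]$, such that
\begin{itemize}
\item $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$;
\item $\kappa'>0$ on $[1,2]$ and $\kappa=1$ on $[3,\infty)$;
\item $\chi'>0$ on $[1,60]$ and $\chi=1$ on $[61,\infty)$;
\item $\zeta=0$ on $[0,20]$ and $\zeta'=1$ on $[40,\infty)$.
\end{itemize}
Put $r_j=\|z_j-v_j\|$, $\rho_j=\|z_0-u_j\|$, $w_j=\psi(r_j)^2$ and
\[
\pi_j=w_j\prod_{i<j}(1-w_i),\qquad G_j=\chi(\rho_j)-(1-\psi(\rho_j))(1-\chi(r_j)).
\]
Then $|G_j|\le1$, and $G_j$ is nondecreasing in both $\rho_j$ and $r_j$. For a large universal constant $C_1$, define
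\[
f=\sum_{j=0}^J\zeta(\|z_j\|)+C_1\sum_{j=1}^J\kappa(r_j)+\sum_{j=1}^J\pi_jG_j .
\]

(a) and (b). We have $f\ge-1$ and $f(0)\le C_1J+1$. The first two sums are separable over the blocks and do not involve $u$. So it suffices to bound the gradient and Hessian of the third sum by a constant.

Differentiate along a unit direction in $(x,u)$ whose $z_i$-component has norm $\delta_i$. Then $|\dot G_j|,|\ddot G_j|\le C$, $|\dot w_i|\le C\sqrt{w_i}\,\delta_i$ and $|\ddot w_i|\le C\delta_i^2$. The vector $\pi$ is multilinear in $w$ and $\|\pi\|_1\le1$. Put $a_i=\prod_{m<i}(1-w_m)$, and for $i<j$ put $a_{ij}=\prod_{m<j,\,m\ne i}(1-w_m)$. Direct differentiation gives
\[
\|\partial_{w_i}\pi\|_1\le2a_i,\qquad\|\partial_{w_i}\partial_{w_j}\pi\|_1\le2a_{ij}.
\]
For independent trials with success probabilities $w_m$, the number $w_ia_i$ is the probability that the first success is at $i$. Likewise $w_iw_ja_{ij}$ is the probability that the first two successes are at $i$ and $j$. Each family sums to at most $1$. By the Cauchy--Schwarz inequality,
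\[
\|\dot\pi\|_1\le C\sum_ia_i\sqrt{w_i}\,\delta_i\le C,\qquad
\|\ddot\pi\|_1\le C\sum_i\delta_i^2+C\sum_{i<j}a_{ij}\sqrt{w_iw_j}\,\delta_i\delta_j\le C .
\]
The product rule completes the proof of (a) and (b).

(c) Let $\|y\|\le20$. The derivative of $\zeta(\|z\|)$ in the unit direction of $z-y$ is at least $\zeta'(\|z\|)(\|z\|-20)/(\|z\|+20)$. This is always nonnegative, and it is at least $1/3$ when $\|z-y\|\ge60$. Put $c_0=\min\{1/3,\min_{[1,60]}\chi'\}$, and suppose that $\|\nabla_xf\|<c_0$.

In the derivative of $f$ along $(z_j-v_j)/r_j$, only the term $(\psi^2)'(r_j)\sum_m(\partial_{w_j}\pi_m)G_m$ can be negative. This term is bounded and vanishes unless $r_j\in[1,2]$. For large $C_1$ the whole derivative is at least $1$ when $r_j\in[1,2]$. So no $r_j$ lies in $[1,2]$.

Suppose that some $r_j$ exceeds $2$, and take the first such $j$. Then $\pi_j=1$ and the other entries of $\pi$ vanish. If $\rho_j\ge1$, the derivative along $(z_0-u_j)/\rho_j$ is at least $c_0$. If $\rho_j<1$, then $\psi(\rho_j)=0$ and the derivative along $(z_j-v_j)/r_j$ is at least $c_0$. Both cases are contradictions.

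(d) Replace $\kappa(r_j)$ and $w_j$ by $1$, and replace $G_j$ by $\chi(\rho_j)$.
\end{proof}

\begin{lemma}\label{upper}
Let $\varphi=r/d$ and $p\ge1$, and suppose that
\begin{equation}\label{feasible}
\varphi\,\omega_l\log_2(44p)\le(32p)^{-2D}\,4^{\bar k_l/\varphi}\qquad\text{for all }l.
\end{equation}
Then the periods can be chosen so that Algorithm \ref{alg} meets all memory and bit budgets and $n\le\max\{1,2\varphi\omega_{\max}\log_2(44p)\}$. Take $\nu^2=\varphi\sigma^2/(Nn)$ and $c_*=e^{4D/p^2}$. With the overflow rule disabled, a round at $x$ satisfies
\begin{equation}\label{moments}
\E\hat g=\varphi\nabla F(x),\qquad\E\|\hat g\|^2\le c_*\varphi\Big(\|\nabla F(x)\|^2+\frac{\sigma^2}{Nn}\Big).
\end{equation}
The probability of an overflow in the round is at most $C(Nn)^4\big(1+\|\nabla F(x)\|^2/\sigma^2\big)4^{-2^r}$.
\end{lemma}

\begin{proof}
\emph{Budgets.} A node with $n_l=1$ needs no memory. Otherwise it needs at most $(22p\sqrt{n_l})^r$ states. Let $\bar n_l\ge1$ be the largest power of two that the memory of level $l$ permits. Then $\bar n_l\ge4^{k_l/\varphi}/(32p)^2$.

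Let $n\ge1$ be the least power of two that is at least $\varphi\omega_{\max}\log_2(44p)$, and put $P_l=\min\{n,\bar n_1\cdots\bar n_l\}$. Then $n_l=P_l/P_{l-1}$ is an integer and is at most $\bar n_l$. By \eqref{feasible}, $P_D=n$ and $P_l\ge\varphi\omega_l\log_2(44p)$. So a node of level $l$ sends at most $Tr\log_2(44p)/P_l\le Td/\omega_l$ bits.

\emph{Moments.} Fix $I$. Let $\mu$ and $\sigma_I^2$ be the mean and variance of a stochastic gradient restricted to $I$. Consider one period of one node, with total input $w_{\rm tot}$, and put $V=\E\|w_{\rm tot}\|^2+\nu^2$. The inputs are i.i.d., so their partial sums have second moment at most that of $w_{\rm tot}$. Given the inputs, the rounding errors are martingale differences.

Let $\delta_j$ be the total variance of the first $j$ rounding errors, and let $p_j$ be the $j$-th precision. By \eqref{quant}, $V+\delta_j\le(1+p_j^{-2})(V+\delta_{j-1})$. Since $\sum_jp_j^{-2}\le2/p^2$, the node adds variance at most $(e^{2/p^2}-1)V$.

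Messages that cover disjoint sets of gradients are independent. By induction on $l$, a message of level $l$ that covers $m$ gradients has mean $m\mu$ and variance at most
\[
e^{2l/p^2}m\sigma_I^2+(e^{2l/p^2}-1)\,m^2(\|\mu\|^2+\nu^2).
\]
Take $l=D$ and $m=Nn$, and average over $I$. We have $\E\|\mu\|^2=\varphi\|\nabla F(x)\|^2$, $\E\sigma_I^2\le\varphi\sigma^2$ and $2e^{2D/p^2}-1\le c_*$. This gives \eqref{moments}.

A round makes at most $DNn$ quantizer calls. By the same calculation, each argument has second moment at most $C(Nn)^2\varphi(\|\nabla F(x)\|^2+\sigma^2)$. Markov's inequality gives the overflow bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, upper bound]
Take $p=1$, $c_2=32^{-2D}/6$ and $r=\lfloor c_2d/s\rfloor$. Since $s\le\max\{1,\omega_{\max}\}$, the assumption on $d$ makes $r$ at least a large multiple of $\ln(KS)$. In particular $c_2/(2s)\le\varphi\le c_2/s$.

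For a given $l$, put $a=\bar k_l/\varphi$ and $b=\varphi\omega_l$. Then $\Phi(a,b)=\varphi\,\Phi(\bar k_l,\omega_l)\le c_2$. Hence $b\le(e^{c_2a}-1)/a\le c_24^a$, and the last bound also holds when $a=0$. So \eqref{feasible} holds, and Lemma \ref{upper} gives $n\le S/N$.

Take $\alpha=Nn/(10c_*SL)$, and first disable the overflow rule. By smoothness and \eqref{moments},
\[
\E F(x-\alpha\hat g)\le F(x)-\alpha\varphi\big(0.95\,\|\nabla F(x)\|^2-\varepsilon/20\big).
\]
Run $R=\lceil10\Delta/(\alpha\varphi\varepsilon)\rceil$ rounds, and output the starting point of a uniformly random round. This point is a function of the public data. Summing the inequality gives $\E\|\nabla F(\hat x)\|^2\le\varepsilon/6$, and $T=nR\le CKSs/N$.

Since $\varepsilon\le\sigma^2$ and $NT\le CKS^2$, the probability of any overflow is at most $C(NT)^44^{-2^r}\le1/6$. The implemented protocol therefore fails with probability at most $1/3$.
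\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, lower bound]
Consider a successful protocol. Since $s\le S$, we may assume that $NT\le KS^2$.

\emph{Step 1: the instance.} Put $J=\lfloor c_0^2K/(4C_0^2)\rfloor$, $d_1=\lfloor d/(2J)\rfloor$ and $d_0=d-Jd_1\ge d/2$. Both $d_0$ and $d_1$ exceed a large multiple of $\ln(2NTJ)$. With $\lambda=2C_0\sqrt\varepsilon/(c_0L)$, define
\[
F(x)=\frac{L\lambda^2}{C_0}f_{u,v}(x/\lambda).
\]
By Lemma \ref{hard}(a), $F$ is $L$-smooth, $F(0)-\inf F\le\Delta$ and $\|\nabla F\|\le\sqrt{L\Delta}$. Also $\|\nabla F\|^2\le\varepsilon$ implies $\|\nabla f\|<c_0$ at the rescaled point.

Let the noise be $\mathcal N(0,\frac{\sigma^2}{4d}I)$, replaced by zero when its norm exceeds $\sigma$. This oracle has all the required properties. A replacement has probability at most $e^{-d/2}$. We may therefore analyze untruncated noise and lose at most $NTe^{-d/2}$ in success probability. In the units of $f$, the oracle then returns $\nabla f+\tau Z$ with $\tau^2=c_0^2S/(16d)$.

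Draw the $u_j$ from $\mathcal N(0,\frac{100}{d_0}I)$ and the $v_j$ uniformly from the ball of radius $10$, all independently. For fixed $z$ and $z'$, volume and chi-square bounds give
\[
\PP(\|z-u_j\|\le2)\le(e/25)^{d_0/2}\le e^{-d_0},\qquad\PP(\|z'-v_j\|\le3)\le e^{-d_1},\qquad\PP(\|u_j\|>20)\le e^{-d_0/2}.
\]
Fix a seed for which the success probability under this prior is at least $0.65$.

\emph{Step 2: the protocol must find each $u_j$.} Say that a query \emph{hits} $u_j$ if $\|z_0-u_j\|\le2$. Run the protocol also on the function of Lemma \ref{hard}(d), with the same noise. The queries and output of this second run are independent of $v_j$. Except with probability $(NT+1)e^{-d_1}$, they all satisfy $\|z_j-v_j\|>3$.

If this happens and the true run never hits $u_j$, the two runs coincide, by induction on the iteration. By Lemma \ref{hard}(c) the protocol then fails, unless some $\|u_i\|$ exceeds $20$. So the true run hits $u_j$ with probability at least $0.6$.

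\emph{Step 3: finding $u_j$ leaves a trace.} Fix a level $l$, and let $X_t$ be as in Notation \ref{notation}. Let $n\le T$ satisfy $(n-1)N\le c_1S$, where $c_1\le1/2$ is a small universal constant. Cut time into blocks $(t_{i-1},t_i]$ of length $n$, the last possibly shorter, and put $\mathcal X=(X_{t_i})_i$. We claim that
\begin{equation}\label{need}
I(u_j;\mathcal X\mid u_{-j},v)\ge d_0/10\qquad\text{for every }j.
\end{equation}

Fix $u_{-j}$ and $v$. The queries of a block are determined by its starting value of $X$ and by at most $(n-1)N$ oracle answers. For block $i$ and starting value $x$, let $Q$ be the law of these answers when $u_j$ is replaced by $0$. Let $q_{i,x}(z)$ be the $Q$-probability that a query of the block hits $z$. Averaged over $z$ from the prior of $u_j$, this is at most $N(t_i-t_{i-1})e^{-d_0}$. So for every value of $\mathcal X$, the set
\[
\mathcal L=\{z:\ q_{i,X_{t_{i-1}}}(z)>e^{-d_0/2}\text{ for some }i\}
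\]
has prior mass at most $NTe^{-d_0/2}\le e^{-d_0/4}$.

Let $P$ be the true law of the same answers, given $u_j$ and $x$. By Lemma \ref{hard}(b), the conditional Gaussian means under $P$ and $Q$ differ by at most $C_0$. Hence, for small $c_1$,
\[
\E_Q(dP/dQ)^2\le\exp\big((n-1)NC_0^2/\tau^2\big)\le e^{d_0/4}.
\]
If $q_{i,x}(u_j)\le e^{-d_0/2}$, the Cauchy--Schwarz inequality bounds the true probability of a hit in this block by $e^{-d_0/8}$. By Step 2, $\PP(u_j\in\mathcal L)\ge0.6-Te^{-d_0/8}\ge1/2$. If $u_j$ were independent of $\mathcal X$ given $(u_{-j},v)$, this event would have probability at most $e^{-d_0/4}$. By data processing, the mutual information is at least $d_0/8-\ln2$. This proves \eqref{need}.

\emph{Step 4: the trace holds little information.} For fixed $(u,v)$, the score in $u$ of the full sequence of oracle answers is $(C_0/\tau)\Sigma(0,T)$. Here $A_t^i=C_0^{-1}(\partial_u\nabla_xf)^\top$, evaluated at the query, which has norm at most $1$ by Lemma \ref{hard}(a).

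Let $\mathsf p$ be the probability mass function of $\mathcal X$. It is differentiable in $u$, and its support does not depend on $u$, because the answers have a positive Gaussian transition density. Its score is the conditional mean of the full score. By \eqref{markov} this equals $(C_0/\tau)\sum_ih(t_{i-1},t_i)$, so
\[
\E\|\nabla_u\ln\mathsf p(\mathcal X)\|^2=\frac{C_0^2}{\tau^2}\sum_i\Gamma(t_{i-1},t_i).
\]
The Gaussian logarithmic Sobolev inequality \cite{gross} states that, under $\mathcal N(0,\varsigma^2I)$, positive functions satisfy $\E[\phi\ln\phi]-\E\phi\ln\E\phi\le\frac{\varsigma^2}2\E[\|\nabla\phi\|^2/\phi]$. As in \cite{aras}, apply it to $u_j\mapsto\mathsf p(x)$ and sum over the values $x$. This gives
\[
I(u_j;\mathcal X\mid u_{-j},v)\le\frac{50}{d_0}\,\E\|\nabla_{u_j}\ln\mathsf p(\mathcal X)\|^2 .
\]
Sum over $j$, and use \eqref{need} and the values of $J$ and $\tau$. We conclude that
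\begin{equation}\label{demand}
\E_{u,v}\sum_i\Gamma(t_{i-1},t_i)\ge c\,KSd .
\end{equation}

\emph{Step 5: the choice of $n$.} With $n=1$, \eqref{trivial} and \eqref{demand} give $NT\ge cKS$. Since $K$ is large, $T\ge S/N\ge\omega_l$.

Write $k=\bar k_l$ and $\omega=\omega_l$. It remains to show that $NT\ge cKS\,\Phi(k,\omega)$. We may assume $\omega\ge1$, since otherwise $\Phi\le1$. Take $n=\max\{1,\lceil c_1\min(k,1)\,\omega\rceil\}$. Then $n\le\omega\le T$ and $(n-1)N\le c_1S$. Apply Lemma \ref{scales} with this $n$ and $\eta=1$ to each of the at most $2T/n$ blocks. Since $n/\omega\le k+1/\omega$, for every $(u,v)$ we get
\[
\sum_i\Gamma(t_{i-1},t_i)\le CNTd\,\frac{k+1/\omega}{\ln(1+n)} .
\]
If $k\le1$, then $\ln(1+n)\ge c\ln(2+k\omega)$, and the right side is at most $CNTd/\Phi(k,\omega)$. Now \eqref{demand} gives the claim. If $k>1$, then $\ln(1+n)\ge c\ln(1+\omega)$, and \eqref{demand} gives $NT\ge cKS\ln(1+\omega)/k$. Together with $NT\ge cKS$ this suffices, because $\Phi(k,\omega)\le1+\ln(1+\omega)/k$.
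\end{proof}

\begin{proof}[Proof of Corollary \ref{bits}]
A protocol that sends at most $B_l$ bits meets the ratio $\omega_l=\min\{Td/B_l,S/N\}$. Theorem \ref{main} gives $T=\Theta(\varepsilon^{-2})$ and $\Phi(\bar k_l+1,\omega_l)\le\Phi(\bar k_l,\omega_l)=O(1)$. Hence $\omega_l\le2^{O(\bar k_l+1)}$. If $\bar k_l=o(\log(1/\varepsilon))$, this is less than $S/N$, so $B_l=Td/\omega_l$. This proves the first claim.

For the second claim, take $\omega_1=\omega_2=S/N$. Then $s=O(1)$, and the upper bound in Theorem \ref{main} uses $Td/\omega_l=O(dK)$ bits per node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The assumptions imply that $k_1\to\infty$ and $d\to\infty$.

\emph{Lower bound.} Fix the seed and a level $l$. The output is a function of $X_T$. With $A_t^i=-I$, the trace of the Fisher information of $X_T$ about $\theta$ is $\Gamma(0,T)$. The van Trees inequality \cite{gill}, with prior density $\prod_j\cos^2(\pi\theta_j/2)$, says that the Bayes risk is at least
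\[
\frac{d^2}{\sup_\theta\Gamma(0,T)+\pi^2d}.
\]
We have $\Gamma(0,T)\le NTd$ by \eqref{trivial}. Lemma \ref{scales} with $n=\lfloor\omega_l\rfloor$ and $\eta=\bar k_l^{-1/2}$ gives
\[
\Gamma(0,T)\le(1+o(1))\,NTd\,\frac{\bar k_l}{\log_4\omega_l},
\]
uniformly in the seed and in $\theta$. Choose the best $l$ and average over the seed. Since $\pi^2d=o(NTd/s_0)$, the lower bound follows.

\emph{Upper bound.} Fix $p\ge1$ and $0<\delta<1$. The constants below may depend on them and on the bound for $s_0$. Take $r=\lfloor(1-\delta)d/s_0\rfloor$. Then $\varphi$ is bounded away from zero, and $4^{\bar k_l/\varphi}\ge\omega_l4^{\delta\bar k_l}$. So \eqref{feasible} eventually holds, and $n=O(\omega_{\max})$.

Run $R=\lfloor T/n\rfloor$ rounds, with step size $1/(\varphi j)$ in round $j$. Let $\epsilon_j$ be the mean squared distance to $\theta$ after round $j$, with the overflow rule disabled. Put $V=c_*d/(\varphi Nn)$. By \eqref{moments} with $\sigma^2=d$,
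\[
j^2\epsilon_j\le\big((j-1)^2+c_*/\varphi\big)\epsilon_{j-1}+V,\qquad\epsilon_0\le d .
\]
The product $\prod_{j\ge1}(1+c_*/(\varphi j^2))$ converges uniformly along the sequence. Hence $\epsilon_j=O(d)$ for all $j$, and $R^2\epsilon_R\le O(d)+(1+o(1))RV$. Since $T\ge N\omega_{\max}^3$, we have $R/(Nn)\to\infty$. Therefore
\[
\epsilon_R\le(1+o(1))\frac VR=(1+o(1))\,\frac{e^{4D/p^2}}{1-\delta}\,s_0\,\frac d{NT}.
\]
Project the last iterate onto $[-1,1]^d$. This does not increase the error, and it bounds the loss by $4d$ in every run. Since $r\ge c\ln(NT)$, an overflow has probability $O((NT)^44^{-2^r})=o(1/(NT))$. So the implemented protocol satisfies the same bound. Letting $p\to\infty$ and $\delta\to0$ completes the proof.
\end{proof}

\end{document}
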